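# Max-SAT Resolution at and beyond the Induced Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Larrosa, Heras and de Givry solve weighted Max-SAT by eliminating variables with their resolution rule, Max-RES. This takes time $O(n\,9^w)$, where $w$ is the induced width of the elimination order. We show that, with the same rule and order, $O(n\,3^w)$ steps suffice. So do $nN2^w$ steps, which can be found in time $2^wN^{O(1)}$, where $N$ is the input size with weights in binary. In the worst case, the first bound is optimal up to a constant factor and the second up to a polynomial factor.

We then replace the induced width by more general parameters. For clauses of length at most $\ell$ and incidence pathwidth $k$, variable elimination along a suitable order needs at most $nN(\ell+1)^k$ steps. If clauses may also be split, there are derivations of polynomial length for bounded incidence treewidth or clique-width, and of quasi-polynomial length for bounded mim-width.

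Finally, we prove that $\ell^{\Omega(k)}$ steps can be necessary at incidence pathwidth $k$, even with splitting. So Max-RES, unlike classical resolution, has no fixed-parameter length bound for this parameter. All our lower bounds concern derivations that preserve the exact cost of every assignment.

## 1 Introduction

Weighted Max-SAT asks for an assignment that minimizes the total weight of the falsified clauses. The rule Max-RES [14,15] makes it possible to solve this problem by inference. It rewrites a formula, without changing the cost of any assignment, until the optimum appears as the weight of the empty clause. The sequence of rewritings is a checkable proof of the optimal lower bound.

Bonet, Levy and Manyà [3] proved the rule complete. For a multiset of unweighted clauses on $n$ variables, they bounded the number of steps by $2^n$ times a polynomial. Larrosa, Heras and de Givry [15, Theorem 23] gave a structural bound for arbitrary weights: their algorithm Max-DP runs in time $O(n\,9^w)$ and space $O(n\,3^w)$ at induced width $w$. We know of no later improvement of this bound for Max-RES.

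Algorithms that work with tables do better. Bucket elimination [5] has base $2$, and the dynamic program of Sæther, Telle and Vatshelle [17] handles many formulas of unbounded induced width. More is also known about classical resolution. Imanishi [13] obtained refutations of fixed-parameter length for incidence pathwidth. Cai and Li [4] obtained length $(n+m)\ell^{O(k)}$ for $m$ clauses of length at most $\ell$ and incidence treewidth $k$. Such refutations reuse their premises freely, whereas Max-RES consumes them.

Our first contribution is to determine the cost of variable elimination with Max-RES. We reduce the number of steps to $O(n\,3^w)$ (Theorem 6). We also reduce it to $nN\lambda$, where $N$ is the input size and $\lambda\le 2^w$ is a parameter that can be exponentially smaller than $2^w$ (Theorem 13).

Our second contribution concerns the incidence graph. We give upper bounds in terms of its pathwidth and, using the split rule of [16], in terms of its treewidth, clique-width and mim-width (Theorem 16). For the first three parameters we show that the exponents are optimal up to a constant factor (Theorem 20).

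| Parameter | Rules used | Steps that suffice | Steps needed in the worst case, even with split |
|---|---|---|---|
| induced width $w$ | Max-RES | $(2(n-w)+1)3^w$ | $(n-w)3^w$ |
| induced width $w$ | Max-RES | $nN2^w$ | $\Omega(2^w/w^{3/2})$, with $N=w^{O(1)}$ |
| incidence pathwidth $k$ | Max-RES | $nN(\ell+1)^k$ | $\ell^{\Omega(k)}$ |
| incidence treewidth $k$ | Max-RES, split | $3(n+m)(\ell+1)^{3k+3}$ | $\ell^{\Omega(k)}$ |
| incidence clique-width $k$ | Max-RES, split | $N^{O(k)}$ | $N^{\Omega(k)}$ |

These are results about solving Max-SAT by resolution. We do not claim to compute the optimum faster than table-based algorithms do.

Several ingredients come from earlier work. Counting falsifying assignments to bound the number of steps goes back to [3], and weight scaling comes from network flows [6,11]. Classifying assignments by the first true literal of a clause is also used in [4]. Section 4 simulates the dynamic program of [17]. Theorem 20 combines the analysis of parity formulas by Filmus, Mahajan, Sood and Vinyals [9] (see also [12]), the conflict graph of [8], and a random restriction in the spirit of [1].

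Section 2 fixes terminology. Section 3 presents the two elimination algorithms, and Section 4 extends inference to decompositions of the incidence graph. Section 5 proves the lower bounds, and Section 6 concludes. The running-time analyses and one counting argument are in the appendices.

## 2 Preliminaries on Max-SAT

A *clause* is a set of literals on distinct variables, and $\Box$ is the empty clause. A *formula* $\mathcal F$ is a multiset of pairs $(C,u)$, where $C$ is a clause and $u$ is a positive integer weight. Pairs of weight $0$ are omitted. The *cost* $\mathcal F(z)$ of an assignment $z$ is the total weight of the clauses it falsifies, and $\mathrm{opt}(\mathcal F)=\min_z\mathcal F(z)$.

The input has $m$ distinct nonempty clauses of length at most $\ell$, on $n\ge2$ variables. Its size, with weights in binary, is $N$. We write $\beta$ for the total number of ones in the binary expansions of the weights. Thus $\beta\le N$, and $\beta=m$ for unit weights.

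An instance in [15] also carries an upper bound $\top$, at which costs are truncated. We solve such an instance by reading all weights, including $\top$, as ordinary integers and returning $\min\{\mathrm{opt}(\mathcal F),\top\}$. In the terms of [15], our derivations use an upper bound larger than the total weight. Our lower bounds refer to this setting too.

### 2.1 Max-SAT resolution

Clauses $x\vee A$ and $\bar x\vee B$ *clash* if $A\vee B$ is not a tautology. Let their weights be $u$ and $u'$, and let $\mu=\min\{u,u'\}$. Max-RES subtracts $\mu$ from both weights and adds the *resolvent* $(A\vee B,\mu)$. If $l_1,\dots,l_s$ are the literals of $B\setminus A$, it also adds the *compensation clauses*
$$(x\vee A\vee l_1\vee\dots\vee l_{j-1}\vee\bar l_j,\ \mu),\qquad 1\le j\le s,$$
and it adds the symmetric ones for $\bar x\vee B$.

Each compensation clause properly contains its premise. An assignment that falsifies a premise falsifies exactly one clause among the resolvent and the compensation clauses of that premise. Hence all costs are preserved.

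The *split* rule [16] replaces $(C,u)$ by $(C\vee x,u)$ and $(C\vee\bar x,u)$, where $x$ does not occur in $C$. We use it only where we say so.

**Definition 1.** A *derivation* is a sequence of Max-RES steps, and also of split steps when these are allowed. Between steps, the aggregation identity $\{(C,u),(C,u')\}\equiv\{(C,u+u')\}$ may be used in either direction. The derivation *solves* $\mathcal F$ if it ends in a formula $\{(\Box,\mathrm{opt}(\mathcal F))\}\cup\mathcal R$. A *certificate* for $\mathcal F$ is a set $\mathcal R$ of clauses with positive real weights such that $\mathcal F(z)=\mathrm{opt}(\mathcal F)+\mathcal R(z)$ for all $z$.

Clauses that an algorithm discards are regarded as part of $\mathcal R$. A step creates at most $n$ new clauses. So a derivation that solves $\mathcal F$ in $s$ steps gives a certificate with at most $m+ns$ clauses.

### 2.2 Graph concepts

The *interaction graph* joins two variables if they occur in a common clause. The *incidence graph* joins each clause to its variables. Incidence pathwidth, treewidth and clique-width are the usual parameters of the latter graph.

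Variables are eliminated in the order $x_1,\dots,x_n$. For a clause $C$, let $C_{>h}$ consist of its literals with index greater than $h$. For each $i$ we define three sets:

- $K_i$ is the component of $x_i$ in the interaction graph restricted to $x_1,\dots,x_i$.
- $\mathcal F_i$ consists of the input clauses with a variable in $K_i$.
- $Y_i$ is the set of variables of $\mathcal F_i$ outside $K_i$. All of them come after $x_i$.

The *induced width* is $w=\max_i|Y_i|$. This is the usual induced width along the reverse order. In asymptotic bounds we assume $w\ge1$.

Deleting $x_i$ from $K_i$ leaves components of the form $K_j$. We call these indices $j$ the *children* of $i$, which defines a forest. The formula $\mathcal F_i$ is the disjoint union of the children's formulas $\mathcal F_j$ and the clauses whose first variable is $x_i$. Each child satisfies $Y_j\subseteq Y_i\cup\{x_i\}$. The roots have $Y_i=\emptyset$, and their formulas partition $\mathcal F$.

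### 2.3 Variable elimination

An *elimination* visits the nodes $i=1,\dots,n$ in turn. Node $i$ receives a formula $\mathcal I_i$, made of the outputs of its children and the input clauses whose first variable is $x_i$. It applies Max-RES on $x_i$ until no two clauses clash on $x_i$. It then outputs the formula $\mathcal O_i$ of clauses that do not mention $x_i$, and discards the rest.

The correctness argument is that of [3,15]. We recall it because we will also apply it to subformulas.

**Lemma 2.** *For every assignment $y$ to $Y_i$, the cost $\mathcal O_i(y)$ is the minimum of $\mathcal F_i$ over all extensions of $y$ to $K_i$. Consequently, a completed elimination solves $\mathcal F$.*

**Proof.** At the end of node $i$, the assignment $y$ cannot falsify both $A$ and $B$ for remaining clauses $x_i\vee A$ and $\bar x_i\vee B$, since these would clash. So some value of $x_i$ satisfies all the discarded clauses, and $\mathcal O_i=\min_{x_i}\mathcal I_i$.

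The variables of a child's set $K_j$ occur only in $\mathcal F_j$. The minimizations for different children are therefore independent, and the claim follows by induction. The roots output empty clauses of total weight $\mathrm{opt}(\mathcal F)$. ∎

The bound that we improve is the following.

**Theorem 3** [15]. *Max-DP, which eliminates variables with Max-RES, computes the optimum in time $O(n\,9^w)$ and space $O(n\,3^w)$.*

## 3 Efficient Variable Elimination

This section uses neither splitting nor new variables. We write $(a,y)$ for the extension of an assignment $y$ by $x_i=a$.

### 3.1 Resolving shortest clauses

Max-DP selects a shortest clause containing $x_i$ and resolves it with arbitrary partners. The function in Figure 1 makes a minimal choice on both sides. It keeps equal clauses aggregated.

```
function Short-VarElim(I, x_i)
1.  B := the clauses of I that mention x_i;  O := I - B
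2.  for each assignment y to Y_i, in lexicographic order, do
3.     while (0,y) and (1,y) each falsify a clause of B do
4.        choose a shortest such clause for each of them
5.        apply Max-RES to the two clauses
6.        put the compensation clauses in B and the resolvent in O
7.  return O
```
*Figure 1. Elimination with shortest premises.*

The point of this choice is that an exhausted premise never comes back.

**Lemma 4.** *Short-VarElim makes at most $2\cdot3^{|Y_i|}$ steps and leaves no pair clashing on $x_i$.*

**Proof.** Each step reduces the weight of some premise $D$ to zero. Before the step, the bucket $\mathcal B$ contained no proper subclause of $D$, because such a clause would be shorter and falsified by the same assignment. After the step, $\mathcal B$ therefore contains no subclause of $D$ at all.

Every clause later added to $\mathcal B$ contains a clause that was in $\mathcal B$ just before. Hence $D$ never reappears. There are only $2\cdot3^{|Y_i|}$ possible clauses $D$.

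When the loop for $y$ ends, one of $(0,y)$ and $(1,y)$ falsifies no clause of $\mathcal B$. By the same containment property, this remains true afterwards. A clashing pair left at the end would contradict it for some $y$. ∎

The premises can also be found quickly. In the next two statements, operations on weights and table addresses have unit cost, and space is counted in weighted clauses.

**Lemma 5.** *Apart from reading its input, Short-VarElim can be implemented in time $O(w^23^w)$ and space $O(3^w)$.*

**Proof.** See Appendix A.

**Theorem 6.** *Given an order of induced width $w$, elimination with Short-VarElim solves $\mathcal F$ in at most $(2(n-w)+1)3^w$ steps. It takes time $O(nw^23^w)$ and space $O(n3^w)$.*

**Proof.** Sum the bound of Lemma 4 over $i$, using $|Y_i|\le\min\{w,n-i\}$. Each output has at most $3^w$ clauses and is read by at most one node. The input has at most $2n3^w$ clauses. Lemmas 2 and 5 give the rest. ∎

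The base $3$ is unavoidable in a bound that depends only on $n$ and $w$ (Proposition 17). We now show that it drops to $2$ if a factor polynomial in the input size is allowed.

### 3.2 Refining the induced width

An elimination does not have to distinguish all the assignments to $Y_i$. Once a clause is known to be satisfied, it gives no reason to look at its other variables.

**Definition 7.** The decision tree $T_i$ scans $Y_i$ by decreasing index. It queries $x_h$ if and only if some $C\in\mathcal F_i$ mentions $x_h$ and the previous answers falsify $C_{>h}$. A *cell* is the set of assignments to $Y_i$ that reach a given leaf. Let $L_i$ be the number of cells, and let $\lambda=\max_iL_i$.

Suppose that $C\in\mathcal F_i$ mentions $x_h\in Y_i$ and that $y$ falsifies $C_{>h}$. By induction along $C$, the path of $y$ queries all the variables of $C_{>h}$ and then $x_h$.

**Example 8.** Take the clause $x_1\vee\dots\vee x_n$ and the unit clauses $\bar x_1,\dots,\bar x_n$. The induced width is $n-1$. However, $T_i$ stops at the first true variable, so $L_i=n-i+1$ and $\lambda=n$.

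**Lemma 9.** *Every order satisfies $\lambda\le2^w$. From a path decomposition of the incidence graph of width $k$, one obtains an order with $\lambda\le(\ell+1)^k$.*

**Proof.** The first claim is immediate. For the second, sort the variables by the last bag that contains them. Let $Z$ be the last bag of $x_i$, with $x_i$ removed, so that $|Z|\le k$.

Suppose that $C\in\mathcal F_i$ mentions $x_h$ with $h>i$. The clause $C$ occurs in a bag at or before that bag, and $x_h$ occurs in a bag at or after it. They also occur together in some bag. Hence $C\in Z$ or $x_h\in Z$.

For an assignment to $Y_i$, let the *witness* of $C\in\mathcal F_i$ be the true literal of $C_{>i}$ with largest index, or "none" if there is no true literal. Two assignments in different cells first disagree on a variable queried on behalf of some clause, and that clause has different witnesses under them.

All witnesses are determined by the values of the variables in $Z\cap Y_i$ and the witnesses of the clauses in $Z\cap\mathcal F_i$. This leaves at most $(\ell+1)^k$ possibilities. ∎

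Call an elimination *ordered* if the literals $l_1,\dots,l_s$ used for compensation are always listed by decreasing index. Such an elimination never cuts through a cell.

**Lemma 10.** *Let $D$ be a clause received or produced at node $i$ of an ordered elimination. If an assignment $y$ to $Y_i$ falsifies $D_{>i}$, then so does every assignment in the cell of $y$.*

**Proof.** We establish the following invariant.

> For each variable $x_h$ of $D$ with $h>i$, some $C\in\mathcal F_i$ mentions $x_h$ and satisfies $C_{>h}\subseteq D$.

For an input clause, take $C=D$. A clause received from a child $j$ inherits the invariant, since $\mathcal F_j\subseteq\mathcal F_i$. A resolvent inherits it because it contains all the literals of its premises with index greater than $i$.

Consider a compensation clause $D=x_i\vee A\vee l_1\vee\dots\vee l_{j-1}\vee\bar l_j$; the other kind is symmetric. The variables of $A$ inherit the invariant from $x_i\vee A$. If $x_h$ is the variable of one of $l_1,\dots,l_j$, the ordering gives $B_{>h}\subseteq D$. So $x_h$ inherits the invariant from $\bar x_i\vee B$.

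Now let $y$ falsify $D_{>i}$. By the invariant, the path of $y$ in $T_i$ queries every variable of $D_{>i}$. All assignments in its cell agree on these variables. ∎

### 3.3 Scaling the weights

By Lemma 10, every resolvent is falsified on a whole cell. It remains to limit the number of resolvents falsified on one cell. We do so by treating the weights one bit at a time.

First write each input weight in binary, and replace the clause by *pieces* whose weights are the corresponding powers of two. There are $\beta$ pieces. Let $2^{b_0}$ be the largest weight of a piece. Then run an ordered elimination with the function in Figure 2, which never merges equal clauses. To *halve* $(C,2u)$ means to replace it by two copies of $(C,u)$.

```
function Scale-VarElim(I, x_i)
1.  B := empty;  O := empty
2.  for b := b_0 downto 0 do
3.     move each clause of weight 2^b out of I:
          to B if it mentions x_i, and to O otherwise
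4.     while two clauses of B clash on x_i do
5.        halve each of them until one copy has weight 2^b,
             leaving the other copies in B
6.        apply Max-RES to these two copies of weight 2^b
7.        put the compensation clauses in B and the resolvent in O
8.  return O
```
*Figure 2. Elimination by scaling. Iteration $b$ of the outer loop is phase $b$.*

During phase $b$, all weights in $\mathcal B$ are powers of two that are at least $2^b$. Every clause that enters $\mathcal O$ in this phase has weight exactly $2^b$. The inner loop terminates because each step decreases the nonnegative integer $\sum_z\mathcal B(z)$.

The next lemma is the key to the analysis. Its bound does not grow with the depth of the node in the forest.

**Lemma 11.** *With Scale-VarElim, every assignment falsifies at most $\beta$ clauses of $\mathcal O_i$, counted with multiplicity.*

**Proof.** Let $\mathcal F_i^b$ consist of the pieces of $\mathcal F_i$ of weight at least $2^b$. Let $g_i^b(y)$ be its minimum cost over the extensions of $y$ to $K_i$. In particular, $g_i^{b_0+1}=0$.

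The phases $b_0,\dots,b$ of all the nodes, taken together, form a completed elimination of the pieces of weight at least $2^b$, along the same forest. The proof of Lemma 2 applies to it. Thus the clauses of $\mathcal O_i$ of weight at least $2^b$ have cost function $g_i^b$. Those of weight exactly $2^b$ therefore have cost function $g_i^b-g_i^{b+1}$.

Let $\beta_b$ be the number of pieces of weight $2^b$. Evaluating $\mathcal F_i^b$ at an extension that minimizes $\mathcal F_i^{b+1}$ gives
$$g_i^b(y)-g_i^{b+1}(y)\le 2^b\beta_b .$$
So $y$ falsifies at most $\beta_b$ output clauses of weight $2^b$. Summing over $b$ proves the lemma. ∎

**Lemma 12.** *The elimination with Scale-VarElim can be implemented in time $\lambda N^{O(1)}$.*

**Proof.** See Appendix A.

**Theorem 13.** *Given any order, elimination with Scale-VarElim solves $\mathcal F$ in at most $n\beta\lambda$ steps and time $\lambda N^{O(1)}$. In particular:*

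1. *At induced width $w$, it takes at most $n\beta2^w$ steps and time $2^wN^{O(1)}$.*
2. *Given an incidence path decomposition of width $k$, the order of Lemma 9 yields at most $n\beta(\ell+1)^k$ steps and time $(\ell+1)^kN^{O(1)}$.*

**Proof.** By Lemma 10, each clause of $\mathcal O_i$ is falsified on at least one whole cell. By Lemma 11, each cell accounts for at most $\beta$ clauses. So $|\mathcal O_i|\le\beta L_i$, and each step at node $i$ adds a clause to $\mathcal O_i$. Lemmas 2, 9 and 12 give the rest. ∎

## 4 Extending Inference to Branch Decompositions

In this section the split rule is allowed, and a variable may be resolved upon at several stages.

Let $T$ be a decision tree, and let $|T|$ be its number of leaves. Let $f$ be a nonnegative integer function that is constant on each leaf. The formula $T[f]$ has one clause for each leaf. That clause is falsified exactly by the assignments reaching the leaf, and its weight is the value of $f$ there. Thus $T[f]$ has cost function $f$.

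Inequalities between such functions have short derivations.

**Lemma 14.** *If $f\le f'+f''$, then a formula containing $T[f]$ can be derived from $T'[f']\cup T''[f'']$ in at most $3|T||T'||T''|$ steps.*

**Proof.** Run the three trees one after another, skipping repeated queries. Whichever tree comes first, the leaves of the combined tree are the nonempty intersections of one leaf from each tree.

Split $T'[f']$ down to these leaves, using a combined tree that starts with $T'$. Do the same for $T''[f'']$, starting with $T''$. After aggregation, each leaf has weight $f'+f''$. Set aside the excess over $f$.

Now take a combined tree that starts with $T$, and merge sibling leaves upwards until the leaves of $T$ are reached. Each merge is the Max-RES step from $(C\vee x,u)$ and $(C\vee\bar x,u)$ to $(C,u)$. Each of the three stages takes at most $|T||T'||T''|$ steps. ∎

A *branch decomposition* is a rooted binary tree whose leaves are the variables and the clauses of $\mathcal F$. Let $X_t$ and $\mathcal F_t$ be the variables and the clauses below a node $t$.

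The *crossing part* $C^t$ of a clause $C$ consists of its literals outside $X_t$ if $C\in\mathcal F_t$, and of its literals inside $X_t$ otherwise. These literals correspond to the incidence edges that cross the cut at $t$. The decomposition has *mim-width* at most $k$ if no graph of crossing edges has an induced matching with more than $k$ edges.

**Lemma 15.** *Suppose that for each node $t$, some decision tree $T_t$ with at most $\Lambda$ leaves determines the truth values of all the crossing parts. Then $\mathcal F$ can be solved with at most $3(n+m)\Lambda^3$ Max-RES and split steps.*

**Proof.** Write $z\sim_t z'$ if every crossing part at $t$ has the same truth value under $z$ and $z'$. Define
$$f_t(z)=\min\{\mathcal F_t(z'):z'\sim_t z\}.$$
This function is constant on the leaves of $T_t$. We claim that $f_t\le f_r+f_s$ when $t$ has children $r$ and $s$.

Fix $z$, and let $z^r$ and $z^s$ attain $f_r(z)$ and $f_s(z)$. Let $z'$ agree with $z^r$ on $X_r$, with $z^s$ on $X_s$, and with $z$ elsewhere.

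Take $C\in\mathcal F_r$. Its part on $X_s$ is $C^s$, which has the same value under $z^s$ and $z$. So its part outside $X_r$, namely $C^r$, has the same value under $z'$ as under $z$, and hence as under $z^r$. On $X_r$, the assignments $z'$ and $z^r$ coincide. Thus $\mathcal F_r(z')=f_r(z)$, and symmetrically $\mathcal F_s(z')=f_s(z)$.

Moreover, $z'\sim_t z$. If $C\in\mathcal F_t$, no variable of $C^t$ was changed. If $C\notin\mathcal F_t$, then $C^t=C^r\vee C^s$, and both parts keep their values. This proves the claim.

At a variable leaf, $f_t=0$. At a leaf $(C,u)$, we may take for $T_t$ the tree that scans $C$ until it finds a true literal. It has $|C|+1$ leaves, no more than any tree that determines $C$, and $T_t[f_t]=\{(C,u)\}$. At the root all crossing parts are empty, so we take the tree with one leaf. There $T_t[f_t]=\{(\Box,\mathrm{opt}(\mathcal F))\}$.

Now apply Lemma 14 at the $n+m-1$ internal nodes, from the bottom up. ∎

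It remains to build the trees.

**Theorem 16.** *Let $k\ge1$. With Max-RES and split, $\mathcal F$ can be solved in at most*

1. *$3(n+m)(\ell+1)^{3k+3}$ steps, if its incidence treewidth is at most $k$;*
2. *$3(n+m)(m\ell+1)^{6k}$ steps, if its incidence clique-width is at most $k$;*
3. *$3(n+m)(n+1)^{3+6k\ln m}$ steps, if it has a branch decomposition of mim-width at most $k$.*

**Proof.** In each case we bound $\Lambda$ and apply Lemma 15.

(1) Take a rooted tree decomposition of width at most $k$. For each vertex, attach a new leaf containing only that vertex to a bag that contains it. Make the tree binary by duplicating bags. Delete the subtrees without new leaves and suppress the nodes with one child. The result is a branch decomposition.

The ends of a crossing edge at $t$ share a bag of the tree decomposition. So one of them occurs both inside and outside the subtree of $t$, and it belongs to the bag of $t$. Query the variables of this bag, and scan the crossing part of each of its clauses up to the first true literal. This determines all the crossing parts, so $\Lambda\le(\ell+1)^{k+1}$.

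(2) The parse tree of a $k$-expression gives a branch decomposition with the following property. The vertices below $t$ form at most $k$ classes, and the members of a class have the same neighbours on the other side of the cut.

Hence the crossing parts of the clauses in $\mathcal F_t$ have at most $k$ different variable sets. The variable set of any other crossing part is a union of some of at most $k$ classes of variables. So there are at most $2k$ sets $Z$ such that every crossing part is a disjunction of subclauses, each having one of these sets as its exact variable set.

For a fixed $Z$ there are at most $m$ such subclauses. Query $Z$ in a fixed order, stopping as soon as all of them are satisfied. Every internal node of this tree lies on the falsifying path of one of the subclauses, so the tree has at most $m\ell+1$ leaves. Running these trees in succession gives $\Lambda\le(m\ell+1)^{2k}$.

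(3) Under a partial assignment, call a crossing part *open* if it is not yet satisfied and has an unassigned variable. Take an inclusion-minimal set of unassigned variables that meets all the open parts. Each of its variables lies in an open part that contains none of the others. This gives an induced matching, so the set has at most $k$ elements.

Consequently, some unassigned literal belongs to at least a fraction $1/(2k)$ of the open parts. Query that literal, and continue until no part is open. Each answer "true" multiplies the number of open parts by at most $1-1/(2k)$. So a path has at most $1+2k\ln m$ such answers. A leaf is determined by their positions on its path, which has length at most $n$. Hence $\Lambda\le(n+1)^{1+2k\ln m}$. ∎

## 5 Lower Bounds

All the results in this section hold whether or not splitting is allowed.

### 5.1 Induced width

Two elementary examples show that the bases in Theorems 6 and 13 cannot be reduced.

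**Proposition 17.**

1. *For all $n>w\ge1$, some formula with $n$ variables and induced width $w$ needs at least $(n-w)3^w$ steps.*
2. *For large even $w$, some unweighted formula with $w+1$ variables and only binary clauses needs $\Omega(2^w/w^{3/2})$ steps.*

**Proof.** (1) Take $(x_i\vee A,1)$ and $(\bar x_i\vee A,1)$ for every $i\le n-w$ and every clause $A$ over the last $w$ variables. All assignments have cost $(n-w)2^w$, so a solving derivation ends with empty clauses only. Each of the $2(n-w)3^w$ input clauses must therefore be a premise of some step, and a step has at most two premises.

(2) Let $n=w+1=2t+1$. Take $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$ for all $i<j$. The optimal assignments are those with $t$ or $t+1$ true variables.

Fix a certificate. An assignment with $t-1$ true variables falsifies one of its clauses. Making any false variable true gives an optimal assignment, which must satisfy that clause. So the positive literals of the clause are exactly the false variables of the assignment. The certificate thus has at least $\binom n{t-1}=\Omega(2^n/\sqrt n)$ clauses. Compare this with the bound $m+ns$ of Section 2.1. ∎

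### 5.2 Incidence width

We now show that the dependence on $\ell$ in Theorems 13 and 16 is necessary. The hard formulas encode vertex cover, with every vertex replaced by many interchangeable copies.

There is a constant $\Delta$ such that, for all large even $v$, some $\Delta$-regular graph $G=(V,E)$ on $v$ vertices satisfies
$$|\partial S|\ge4\min\{|S|,v-|S|\}\qquad\text{for all }S\subseteq V,\tag{1}$$
where $\partial S$ is the set of edges leaving $S$. Random regular graphs of sufficiently large constant degree have this property [2].

Give each vertex a charge in $\{0,1\}$, so that the total charge is odd. An assignment $y\in\{0,1\}^E$ *violates* a vertex if the sum of $y$ over its edges differs from its charge modulo $2$. Let $\mathrm{viol}(y)$ be the number of violated vertices. Since $G$ is connected, the possible sets of violated vertices are exactly the sets of odd size.

We need a weighted form of the lower bound of [9] for these constraints.

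**Lemma 18.** *Let $v\ge24$. If clauses over $E$ with positive real weights have cost function $\mathrm{viol}(y)-1$, then their total weight is at least $2^{v/9-1}$.*

**Proof.** See Appendix B.

Define a graph $H$ as follows. Its vertices are the pairs $(u,\alpha)$, where $u\in V$ and $\alpha$ is an assignment to the edges at $u$ that does not violate $u$. Two pairs are adjacent if they give different values to some edge. So $H$ has $r=2^{\Delta-1}v$ vertices and $e\le(\Delta+1)4^{\Delta-1}v$ edges.

An independent set of $H$ has at most one pair for each $u$, and its pairs extend to a common assignment $y$. The largest independent sets therefore have size $v-1$.

For $q\ge2$, the unweighted formula $\mathcal H_q$ has variables $z_{a,1},\dots,z_{a,q}$ for each vertex $a$ of $H$. Its clauses are all the unit clauses $\bar z_{a,j}$ and, for each edge $aa'$ of $H$, the *long clause*
$$z_{a,1}\vee\dots\vee z_{a,q}\vee z_{a',1}\vee\dots\vee z_{a',q}.$$
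Let $\mathcal H_1$ be the same formula with a single variable $z_a$ per vertex.

A second true copy of a vertex never helps. A falsified long clause can be repaired without increasing the cost. Hence both formulas have optimum $r-v+1$, the size of a minimum vertex cover of $H$.

**Lemma 19.** *There are constants $\varepsilon>0$ and $v_0$ such that, for all even $v\ge v_0$ and all $q\ge2$, every certificate for $\mathcal H_q$ has at least $q^{\varepsilon v}$ clauses.*

**Proof.** Choose $\varepsilon\in(0,1)$ with $\varepsilon\log_2(3\cdot4^\Delta/\varepsilon)<1/10$, and let $d=\lceil\varepsilon v\rceil$. Suppose that some certificate has fewer than $q^d$ clauses.

*Removing clauses with many negative literals.* For each vertex $a$, independently keep one random copy and set the other copies to false. This turns $\mathcal H_q$ into $\mathcal H_1$. A clause is satisfied by this restriction unless all its negative literals lie on kept copies. A clause with at least $d$ negative literals therefore survives with probability at most $q^{-d}$.

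So some restriction satisfies all such clauses of the certificate. Since the optimum is unchanged, we obtain a certificate $\mathcal R$ for $\mathcal H_1$ in which every clause has fewer than $d$ negative literals.

*Bounding the total weight.* Fix a set $J$ of fewer than $d$ variables. Consider the assignment that makes exactly $J$ true. It falsifies every clause of $\mathcal R$ whose set of negated variables is $J$, and its cost in $\mathcal H_1$ is at most $r+e$. The total weight of $\mathcal R$ is therefore at most
$$(r+e)\sum_{j<d}\binom rj\le(r+e)(3r/d)^d .$$

*Returning to the parity constraints.* Given $y\in\{0,1\}^E$, let $z(y)$ make $z_{(u,\alpha)}$ false exactly when $y$ extends $\alpha$. The false variables form an independent set of size $v-\mathrm{viol}(y)$. Hence
$$\mathcal R(z(y))=(r-v+\mathrm{viol}(y))-(r-v+1)=\mathrm{viol}(y)-1 .$$

Take a clause of $\mathcal R$. Its positive literals are all false on a set of assignments $y$ that is a subcube or is empty. Its negative literals depend on at most $\Delta d$ coordinates of $y$. So the assignments $y$ for which $z(y)$ falsifies the clause form a disjoint union of at most $2^{\Delta d}$ subcubes.

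Replace the clause by one clause over $E$ for each of these subcubes, with the same weight. The resulting clauses have cost function $\mathrm{viol}(y)-1$. Lemma 18 now gives
$$2^{v/9-1}\le(r+e)\,(3\cdot2^\Delta r/d)^d\le(r+e)\,(3\cdot4^\Delta/\varepsilon)^{\varepsilon v+1}=O(v\,2^{v/10}).$$
This is false for all $v$ beyond a constant that does not depend on $q$. ∎

**Theorem 20.** *There are constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $\ell\ge4$, there is an unweighted formula such that:*

- *it has $O(k\ell)$ variables and clauses, and its clauses have length at most $\ell$;*
- *its incidence pathwidth, treewidth and clique-width are at most $k$;*
- *every certificate for it has at least $\ell^{ck}$ clauses, and every derivation that solves it has at least $\ell^{ck}$ steps.*

**Proof.** Take $\mathcal H_q$ with $q=\lfloor\ell/2\rfloor\ge\ell^{1/3}$. Let $v$ be the largest even integer with $(\Delta+1)4^{\Delta-1}v+3\le k$. Then $v=\Theta(k)$ and $e+3\le k$.

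For each variable, form a bag containing the variable, its unit clause and all the long clauses. These bags form a path decomposition of width $e+1$.

For clique-width, give each long clause its own label. Then add the variables one by one. This needs three more labels: one for the current variable, one for its unit clause, and one for finished vertices.

By Lemma 19, every certificate has at least $\ell^{\varepsilon v/3}$ clauses. A solving derivation therefore has at least $(\ell^{\varepsilon v/3}-m)/n$ steps. Since $m,n=O(k\ell)$, both bounds are at least $\ell^{ck}$ for suitable $c$ and $k_0$. ∎

**Remark 21.** Fixing $k$ and letting $\ell$ grow rules out every length bound of the form $f(k)N^{o(k)}$. Classical resolution does have refutations of length $f(k)N^{O(1)}$ at incidence pathwidth $k$ [13,4]. Thus the parallel between SAT and Max-SAT inference, observed in [15] for the induced width, fails for this parameter. The bound on certificates also applies to calculi that allow negative intermediate weights [16], provided that costs are preserved and the final weights are positive.

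## 6 Conclusions and Future Work

Variable elimination with Max-RES alone attains the same exponential base as bucket elimination, for arbitrary binary weights. It also remains polynomial on formulas of bounded incidence pathwidth. With splitting, the worst-case length of a derivation is $N^{\Theta(k)}$ for large fixed incidence pathwidth, treewidth or clique-width $k$.

We leave three questions open:

- Is splitting needed for polynomial length at bounded incidence treewidth?
- Can the bound for mim-width be made polynomial?
- Does Theorem 20 extend to derivations that exploit a tight upper bound $\top$ through the hardening rule of [15]?

## A Complexity of the Elimination Functions

**Proof of Lemma 5.** Let $s=|Y_i|$. Store the weights of $\mathcal B$ and $\mathcal O$ in arrays indexed by clauses. We describe how to find the premise that contains $x_i$. The other premise is found in the same way.

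List $Y_i$ in the order used for the lexicographic sweep. For $0\le t\le s$, keep a table $M_t$ indexed by the clauses $D$ over the last $s-t$ variables. The entry $M_t[D]$ points to a shortest clause $x_i\vee A\vee D$ of $\mathcal B$ such that $A$ uses only the first $t$ variables and is falsified by the current $y$. The entry also records the length of this clause, and it is empty if no such clause exists. The required premise is $M_s[\Box]$.

Let $l$ be the literal of the $t$-th variable that $y$ falsifies. Then $M_t[D]$ is the shorter of $M_{t-1}[D]$ and $M_{t-1}[l\vee D]$.

We rebuild $M_t$ only when the first $t$ bits of $y$ change. The total cost of rebuilding is
$$O\Big(\sum_{t=0}^s2^t3^{s-t}\Big)=O(3^s).$$

Inserting or deleting a clause affects at most one entry per table, and so takes time $O(s+1)$. A step makes at most $s+2$ such changes to $\mathcal B$. By Lemma 4, the total time is $O((s+1)^23^s)$. The tables occupy space $O(3^s)$. ∎

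**Proof of Lemma 12.** Build the trees $T_i$, and choose a representative in each cell. This takes time $\lambda N^{O(1)}$.

*Lists of output clauses.* For each cell of $T_i$, keep the list of clauses of $\mathcal O_i$ that it falsifies. When a clause is output, traverse $T_i$, following only the falsifying branch at the variables of that clause. By Lemma 10, the leaves reached are exactly the cells that falsify it. By Lemma 11, the lists have at most $\beta L_i$ entries in total. Each entry costs polynomial time.

Given a point $(a,y)$, we can now list in polynomial time the clauses of $\mathcal I_i$ that it falsifies. We test the input pieces directly, and we look up the cell of the point in the tree of each child.

*Finding a falsified clause of $\mathcal B$.* Record the history of $\mathcal B$ as a forest. Its roots are the clauses moved to $\mathcal B$ in line 3. The children of a halved clause are its two halves, and the children of a premise are its compensation clauses. Each child is longer than its parent or has half its weight, so the depth is at most $n+b_0$. A point that falsifies a child also falsifies its parent.

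Search depth first from the falsified roots, entering only falsified nodes. Stop at the first clause that is still in $\mathcal B$. Every dead end of the search is a premise none of whose compensation clauses is falsified. The point then falsifies the resolvent of that step.

A point falsifies at most one of the two premises of a step. By Lemma 11, there are therefore at most $\beta$ dead ends. The search visits at most $(\beta+1)(n+b_0+1)$ nodes, each with at most $n$ children, so it takes polynomial time.

*Running a phase.* Go through the representatives $y$. As long as $(0,y)$ and $(1,y)$ both falsify a clause of $\mathcal B$, these two clauses clash, and we execute lines 5–7 on them. Once a point falsifies no clause of $\mathcal B$, this stays true for the rest of the phase.

No clashing pair survives the sweep. Indeed, if $x_i\vee A$ and $\bar x_i\vee B$ clash, then some assignment falsifies $A\vee B$. By Lemma 10, so does the representative of its cell.

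By Lemmas 10 and 11, node $i$ makes at most $\beta L_i$ steps. It therefore makes $O((\beta+b_0+1)L_i)$ searches, and the total time is $\lambda N^{O(1)}$. ∎

## B The Weight of Parity Certificates

We prove Lemma 18. The comparison of assignments with one, three and five violated vertices follows [9]; see also [12].

Identify each clause with the subcube $Q$ that falsifies it, and let $c_Q>0$ be its weight. Suppose that $Q$ fixes the edge set $I$, and that $(V,E\setminus I)$ has $\kappa$ components. In each component, the parity of the number of violated vertices is the same for all $y\in Q$. Call the component *odd* if this parity is odd.

A consistent system of vertex parity equations on a graph has $2^{\text{edges}-\text{vertices}+\text{components}}$ solutions. Let $S\subseteq V$ have odd size, and consider the assignments that violate exactly $S$. If $S$ meets precisely the odd components in an odd number of vertices, the fraction of these assignments lying in $Q$ is
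$$\rho_Q=2^{-(|I|-\kappa+1)} .$$
Otherwise the fraction is zero.

The number of odd components is odd. It cannot be one, because $Q$ would then contain a point with $\mathrm{viol}(y)-1=0$. So it is at least three.

For $j\in\{3,5\}$, define a distribution $P_j$ as follows. Draw $j$ vertices independently and uniformly. Let $S$ consist of those drawn an odd number of times, and choose uniformly an assignment that violates exactly $S$. Taking expectations of $\mathrm{viol}-1$ gives
$$\sum_Qc_QP_3(Q)\ge2\Big(1-\frac3v\Big)\ge\frac74,\qquad\sum_Qc_QP_5(Q)\le4 .\tag{2}$$

If $P_3(Q)>0$, then $Q$ has exactly three odd components. If their sizes are $p_1v$, $p_2v$ and $p_3v$, then $P_3(Q)=6p_1p_2p_3\,\rho_Q$.

Call $Q$ *large* if one of its components has at least $0.9v$ vertices. Suppose that $Q$ is large and $P_3(Q)>0$. Consider the event that, among five draws, one falls in each odd component and the other two fall in the biggest component. The multinomial coefficient of this event is $20$ if the biggest component is odd, and $60$ otherwise. Hence
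$$P_5(Q)\ge20\,(0.9)^2p_1p_2p_3\,\rho_Q=2.7\,P_3(Q).$$

The large subcubes therefore contribute at most $4/2.7<3/2$ to the first sum in (2). The other subcubes contribute at least $1/4$.

Now suppose that $Q$ is not large. By (1), each component $K$ satisfies $|\partial K|\ge\max\{4,\,4|K|/9\}$. Put $\sigma=\sum_K|\partial K|$. Then $|I|\ge\sigma/2$, $\kappa\le\sigma/4$ and $\sigma\ge4v/9$. So $|I|-\kappa\ge v/9$, and
$$P_3(Q)\le\rho_Q\le2^{-v/9-1}.$$
It follows that $\sum_Qc_Q\ge\frac14\cdot2^{v/9+1}=2^{v/9-1}$. ∎

## References

[1] A. Atserias, M. Lauria, J. Nordström. Narrow proofs may be maximally long. arXiv:1409.2731.

[2] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9 (1988).

[3] M. L. Bonet, J. Levy, F. Manyà. Resolution for Max-SAT. *Artificial Intelligence* 171 (2007) 606–618.

[4] S. Cai, Z. Li. Short resolution refutations for CNFs with bounded weighted incidence treewidth. arXiv:2610.02047.

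[5] R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113 (1999).

[6] J. Edmonds, R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19 (1972).

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43 (1996).

[9] Y. Filmus, M. Mahajan, G. Sood, M. Vinyals. MaxSAT resolution and subcube sums. arXiv:2005.11589.

[11] H. N. Gabow. Scaling algorithms for network problems. *Journal of Computer and System Sciences* 31 (1985).

[12] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47 (2018).

[13] K. Imanishi. An upper bound for resolution size: characterization of tractable SAT instances. WALCOM 2017.

[14] J. Larrosa, F. Heras. Resolution in Max-SAT and its relation to local consistency in weighted CSPs. IJCAI 2005.

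[15] J. Larrosa, F. Heras, S. de Givry. A logical approach to efficient Max-SAT solving. arXiv:cs/0611025; *Artificial Intelligence* 172 (2008). Theorem numbers refer to the arXiv version.

[16] J. Larrosa, E. Rollon. Towards a better understanding of (partial weighted) MaxSAT proof systems. SAT 2020.

[17] S. H. Sæther, J. A. Telle, M. Vatshelle. Solving MaxSAT and #SAT on structured CNF formulas. arXiv:1402.6485.
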